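\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\E{\mathrm E}
\def\P{\mathrm P}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\HH{\mathbb H}
\def\1{{\bf 1}}
\def\phi{\varphi}
\def\la{\langle}
\def\ra{\rangle}
\def\dd{\mathrm d}

\begin{document}

\title{Projective stochastic equations with non-negligible feedback:\\ long memory and non-Gaussian limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grublyt\.e and Surgailis obtained long memory and a fractional Brownian limit for projective stochastic equations whose feedback coefficients $\beta_{i,j}$ are asymptotically negligible. We find the covariance asymptotics and the partial sums limit for feedback that is not negligible. We assume that the rescaled kernel converges to a Lipschitz function $q$, that the rows of the normalized feedback array split into two boundary profiles and a bulk profile $\phi$, and that a contraction condition holds. The innovations need only have finite variance. The limit, which may vanish, is a self-similar process built from a projective equation in continuous time. For $\phi=0$ it is a multiple of fractional Brownian motion; this includes equations with regularly varying convolution coefficients, which the earlier theorem excludes. If $q$ has a nonconstant affine minorant that is positive at the origin, the limit is nonzero, and for every $\phi\ne0$ it is non-Gaussian, with infinite moments of high order.
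\end{abstract}

\section{Introduction}

Let $\{\zeta_s, s\in\Z\}$ be i.i.d.\ r.v.'s with zero mean and unit variance. The standard example of a stationary process with long memory, that is, with nonsummable covariances, is the moving average $X_t=\sum_{s\le t}b_{t-s}\zeta_s$ with $b_k\sim\kappa k^{d-1}$, $\kappa>0$, $0<d<1/2$. It satisfies
\begin{equation}\label{lin}
\E X_0X_t\sim\sigma^2t^{2d-1},\qquad
n^{-d-1/2}\sum_{t=1}^{[n\tau]}X_t\ \longrightarrow_{D[0,1]}\ \frac{\sigma}{\sqrt{d(1+2d)}}\,B_{d+1/2}(\tau),
\end{equation}
where $\sigma^2=\kappa^2\mathrm B(d,1-2d)$, $\mathrm B$ is the beta function and $B_{d+1/2}$ is a standard fractional Brownian motion (Davydov \cite{Dav}).

Grublyt\.e and Surgailis \cite{GS} proposed a nonlinear version of this model, in which the coefficients are fed by projections of $X_t$ itself. Write $\E_{[s,t]}$ for the conditional expectation given $\zeta_s,\dots,\zeta_t$, and $P_{s,t}:=\E_{[s,t]}-\E_{[s+1,t]}$. Their {\it projective stochastic equation} is
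\begin{equation}\label{pse}
X_t=\sum_{s\le t}\zeta_s\,Q\Big(\alpha_{t-s}+\sum_{s<u\le t}\beta_{t-u,u-s}P_{u,t}X_t\Big).
\end{equation}
Their long memory theorem \cite[Thm.~8.1]{GS} states that (\ref{lin}) remains true if a solvability condition holds, $Q$ is Lipschitz, $Q(\alpha_k)\sim\kappa k^{d-1}$, and
\begin{equation}\label{old}
\max_{0\le i<k}|\beta_{i,k-i}|=o(k^{d-1}).
\end{equation}
(We use the numbering of the 2013 arXiv version, where $\mathrm B(d,1-d)$ should read $\mathrm B(d,1-2d)$.)

Under (\ref{old}) the feedback leaves no trace in the limit. The condition is restrictive. For convolution coefficients $\beta_{i,j}=\beta_j$ its left side is nondecreasing in $k$, so it forces $\beta_j\equiv0$. Thus the theorem covers neither the LARCH model nor any of the equations with nonzero feedback simulated in \cite[Sec.~6]{GS}. The present paper gives a limit theorem in which the feedback survives.

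We first explain the idea. Let $a_k=k^{d-1}$ for $k\ge1$, $a_0=1$, and write $X_t=\sum_{s\le t}a_{t-s}h_{s,t}\zeta_s$. For $k=t-s$, the coefficient $h_{s,t}$ is a function $Q_k$ of $\sum_{i<k}\gamma_{k,i}\zeta_{t-i}h_{t-i,t}$, where $\gamma_{k,i}=\beta_{i,k-i}a_i/a_k$. We assume that $Q_k$ converges to a Lipschitz function $q$ and that, up to an error vanishing in $\ell^2$,
\begin{equation}\label{split}
\gamma_{k,i}\ \approx\ \lambda_i+\theta_{k-i}+k^{-1/2}\phi(i/k),\qquad 0\le i<k,
\end{equation}
where $\lambda,\theta\in\ell^2$ and $\phi\in L^2(0,1)$. We also impose a contraction condition on $\theta$ and $\phi$; see (A1)--(A3) in Sec.~2. Condition (\ref{old}) makes all three profiles vanish.

The three profiles act differently. The profile $\lambda$ involves the innovations near $t$ and is averaged out by the sum over $t$. The profile $\theta$ involves those near $s$ and changes the noise that drives the limit. The profile $\phi$ involves the whole interval $(s,t)$ and gives rise to a stochastic Volterra equation. Under (A1)--(A3) we prove the following.

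\begin{itemize}
\item $t^{1-2d}\E X_0X_t$ converges, and the normalized partial sums converge in $D[0,1]$ to a self-similar process $Z$, possibly zero, constructed from this equation (Theorem \ref{main}). A slowly varying factor in $a_k$ is allowed. For $\phi=0$, $Z$ is a multiple of $B_{d+1/2}$, in general with a constant different from that in (\ref{lin}).
\item If moreover $q(x)\ge q_0+q_1x$ for some $q_0>0$, $q_1\ne0$, then $Z$ is nonzero, and it is Gaussian if and only if $\phi=0$. For every $\phi\neq0$ its high moments are infinite, even if the innovations are bounded (Theorem \ref{nonG}).
\end{itemize}

In particular, (\ref{old}) can be replaced by $\sum_i\gamma_{k,i}^2\to0$ without changing the conclusion of \cite[Thm.~8.1]{GS} (Corollary \ref{weak}). On the other hand, an arbitrarily small positive limit of $\sum_i\gamma_{k,i}^2$ can destroy asymptotic normality (Corollary \ref{scale}).

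The paper is arranged as follows. Sec.~2 states the assumptions and solves the equation. Sec.~3 constructs $Z$, and Sec.~4 approximates the $h_{s,t}$ by their continuous time analogues. The two theorems are proved in Sec.~5 and 6. Sec.~7 contains examples.

We close with related work. Long memory of the LARCH model, the case of linear $Q$ and convolution coefficients, is due to Giraitis, Robinson and Surgailis \cite{GRS}. Doukhan, Grublyt\.e and Surgailis \cite[Thm.~9]{DGS} obtained a fractional Brownian limit for a different nonlinear extension of LARCH, a linear filter of stationary martingale differences. Their equation appears below, with time reversed, as (\ref{cell}). Linear filters of weakly dependent sequences are treated in \cite{WS,DMP}. Non-Gaussian limits lying in finitely many Wiener chaoses are known for functions of Gaussian sequences \cite{DM,Taq} and for Volterra processes of finite order \cite{BT1,BT2}. The limits with $\phi\ne0$ in Theorem \ref{nonG} are not of this kind, since they lack moments. Self-similar fields given by infinite Wiener--It\^o series go back to Dobrushin \cite{Dob}. Our treatment of $\lambda$ extends the decoupling argument of \cite[Thm.~8.2]{GS}. The separation of fast and slow variables is the classical averaging principle \cite{Kha}, and diffusion limits of ARCH recursions go back to Nelson \cite{Nel}. We know of no earlier weakening of (\ref{old}) for nonlinear $Q$.

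We do not study the correct normalization when $Z=0$, or arrays with mass on scales other than those in (\ref{split}). Nor do we claim that the contraction condition is necessary.

\section{Normalized projective equations}

Throughout, $\|\cdot\|$ is the norm of $\ell^2$ or $L^2$, also for Hilbert space valued r.v.'s, and $C$ is a generic constant. For r.v.'s, $o(1)$ refers to $L^2$. Consider the equation
\begin{equation}\label{npse}
X_t=\sum_{s\le t}\zeta_s\,a_{t-s}\,Q_{t-s}\Big(\sum_{s<u\le t}\gamma_{t-s,t-u}\,a_{t-u}^{-1}P_{u,t}X_t\Big),
\end{equation}
where $a_k>0$, the $\gamma_{k,i}$, $0\le i<k$, are real numbers, and $Q_k:\R\to\R$ are measurable. As in \cite{GS}, solutions are sought among processes $X_t=\sum_{s\le t}g_{s,t}\zeta_s$ with $g_{s,t}$ a function of $\zeta_{s+1},\dots,\zeta_t$ and $\sum_s\E g_{s,t}^2<\infty$. For such a process $P_{s,t}X_t=g_{s,t}\zeta_s$. Hence (\ref{npse}) means that $g_{s,t}=a_{t-s}h_{s,t}$, where
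\begin{equation}\label{rec}
h_{s,t}=Q_{t-s}(V_{s,t}),\qquad V_{s,t}:=\sum_{s<u\le t}\gamma_{t-s,t-u}\zeta_uh_{u,t}.
\end{equation}

For $\psi\in L^2(0,1)$ put $\psi_{k,i}:=k^{1/2}\int_{i/k}^{(i+1)/k}\psi(y)\dd y$. Since $\psi_{k,i}^2\le\int_{i/k}^{(i+1)/k}\psi^2$,
\begin{equation}\label{psi}
\sum_{0\le i<k}\psi_{k,i}^2\le\|\psi\|^2,\qquad\text{and}\qquad\sum_{i\in J_k}\psi_{k,i}^2\to0\quad\text{if }|J_k|=o(k).
\end{equation}
Our assumptions are as follows.

\begin{itemize}
\item[(A1)] The sequence $a_k$ is regularly varying with index $d-1$, where $0<d<1/2$.
\item[(A2)] There exist $\lambda=(\lambda_i)_{i\ge0}\in\ell^2$, $\theta=(\theta_j)_{j\ge1}\in\ell^2$ and $\phi\in L^2(0,1)$ such that
$$\sum_{0\le i<k}(\gamma_{k,i}-\lambda_i-\theta_{k-i}-\phi_{k,i})^2\to0,\qquad k\to\infty.$$
\item[(A3)] For each $k$, $\sup_x|Q_k(x)|/(1+|x|)<\infty$, and $Q_k\to q$ locally uniformly. There are $c,C>0$ such that $|Q_k(x)|\le C+c|x|$ for all $x$ and all large $k$, $q$ is $c$-Lipschitz, and
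$$\rho:=c\,(\|\theta\|^2+\|\phi\|^2)^{1/2}<1.$$
\end{itemize}
They are in force until the end of Sec.~6. The size of $\lambda$ is not restricted.

\begin{remark}\label{orig}
Equation (\ref{pse}) is (\ref{npse}) with $Q_k(x)=Q(\alpha_k+a_kx)/a_k$ and $\gamma_{k,i}=\beta_{i,k-i}a_i/a_k$. Suppose that $\alpha_k/a_k\to\alpha\in\R$ and
\begin{equation}\label{Qcond}
|Q(x)|\le c_Q|x|\quad(x\in\R),\qquad Q(x)=Q_*(x)+o(x)\quad(x\to0),
\end{equation}
where $Q_*(x)=q_+x^++q_-x^-$ and $x^\pm=\max(\pm x,0)$. The bound in (\ref{Qcond}) is the one used in \cite{GS} for solvability, and the expansion says that $Q$ has one-sided derivatives at $0$. Then (A3) holds with $q(x)=Q_*(\alpha+x)$ and $c=c_Q$, provided that $\rho<1$. No continuity of $Q$ away from $0$ is needed.
\end{remark}

By (\ref{psi}), the sequences $(\phi_{k,k-j})_j$ tend weakly to zero in $\ell^2$. Therefore
\begin{equation}\label{orth}
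\limsup_{k\to\infty}\sum_{0\le i<k}(\theta_{k-i}+\phi_{k,i})^2\le\rho^2/c^2.
\end{equation}

\begin{proposition}\label{exist}
Equation (\ref{npse}) has a unique solution. It is stationary, and $\sup_{s\le t}\|h_{s,t}\|<\infty$.
\end{proposition}

\begin{proof}
Recursion (\ref{rec}) determines the $h_{s,t}$ and commutes with shifts. By induction, $v_k:=\|h_{t-k,t}\|$ is finite, and $v_k\le C+c(\sum_{i<k}\gamma_{k,i}^2v_i^2)^{1/2}$ for large $k$. Fix $\rho'\in(\rho,1)$. By (A2) and (\ref{orth}), the rows of $\gamma$ are bounded in $\ell^2$, and there is $N$ such that $c^2\sum_{N\le i<k}\gamma_{k,i}^2\le\rho'^2$ for large $k$. Thus $v_k\le C+\rho'\max_{i<k}v_i$ for large $k$, so $v_k$ is bounded. Since $\sum a_k^2<\infty$, the series defining $X_t$ converges.
\end{proof}

It follows that
\begin{equation}\label{xi}
\xi_t:=\sum_{u\le t}\lambda_{t-u}\zeta_uh_{u,t}
\end{equation}
is a stationary ergodic sequence with zero mean and finite variance. We denote the law of $\xi_0$ by $\nu$.

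\section{A projective equation in continuous time}

Let $\HH$ be the Hilbert space of functions $f$ on $\R^{\mathbb N}$ with $|f|_\HH^2:=\E f(\zeta_1,\zeta_2,\dots)^2<\infty$, and let $\la\cdot,\cdot\ra$ be its inner product. Fix an orthonormal basis $e_0,e_1,\dots$ with $e_0\equiv1$. For $f\in\HH$ put $f_s:=f(\zeta_{s+1},\zeta_{s+2},\dots)$. The r.v.'s $\zeta_sf_s$, $s\in\Z$, are centered and orthogonal, with variance $|f|_\HH^2$.

The first proposition describes the effect of $\theta$. Its existence part is the $L^2$ case of \cite[Thm.~4]{DGS}.

\begin{proposition}\label{propH}
For each $x\in\R$ there is a unique $H(x)\in\HH$ such that
\begin{equation}\label{cell}
H(x)_s=q\Big(x+\sum_{j\ge1}\theta_j\zeta_{s+j}H(x)_{s+j}\Big).
\end{equation}
The map $H:\R\to\HH$ is $L$-Lipschitz, where $L:=c(1-c^2\|\theta\|^2)^{-1/2}$, and $L\|\phi\|<1$.
\end{proposition}

\begin{proof}
The right side of (\ref{cell}) defines a contraction of $\HH$ with constant $c\|\theta\|<1$. By orthogonality,
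$|H(x)-H(x')|_\HH^2\le c^2\big(|x-x'|^2+\|\theta\|^2|H(x)-H(x')|_\HH^2\big)$. Finally, $L\|\phi\|<1$ is a restatement of $\rho<1$.
\end{proof}

Let $W$ be an $\HH$-cylindrical white noise, that is, an isonormal Gaussian process on $L^2(\R;\HH)$. Suppose that $F$ is an $\HH$-valued process, that $F(u)$ is a function of the restriction of $W$ to $(u,\infty)$, and that $\int\|F(u)\|^2\dd u<\infty$. Then $\int\la F(u),W(\dd u)\ra$ denotes the backward It\^o integral, which is the usual It\^o integral after reversal of time. Its variance is $\int\|F(u)\|^2\dd u$.

For $s<t$, the formula $W^{s,t}(\eta):=W\big((t-s)^{-1/2}\eta(\frac{\cdot-s}{t-s})\big)$ defines a copy of $W$. For a real or $\HH$-valued square integrable functional $F=F(W)$, let $\Gamma_{s,t}F:=F(W^{s,t})$. The joint law of the family $\{\Gamma_{s,t}F\}$ is invariant under increasing affine changes of time. Moreover,
\begin{equation}\label{cont}
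(s,t)\mapsto\Gamma_{s,t}F\quad\text{is continuous in }L^2.
\end{equation}
Indeed, this is clear for polynomials in finitely many $W(\eta)$. These are dense, and the $\Gamma_{s,t}$ are isometries.

\begin{proposition}\label{propU}
For each $x\in\R$ there is a unique square integrable functional $U(x)$ of the restriction of $W$ to $(0,1)$ such that $U(s,t;x):=\Gamma_{s,t}U(x)$ satisfies
\begin{equation}\label{volt}
U(s,t;x)=x+\frac1{\sqrt{t-s}}\int_s^t\phi\Big(\frac{t-u}{t-s}\Big)\big\la H(U(u,t;x)),W(\dd u)\big\ra,\qquad s<t.
\end{equation}
Moreover, $\|U(x)-U(x')\|\le C|x-x'|$.
\end{proposition}

\begin{proof}
The map $F\mapsto x+\int_0^1\phi(1-u)\la H(\Gamma_{u,1}F),W(\dd u)\ra$ is a contraction of the space of such functionals, with constant $L\|\phi\|$. Its fixed point solves (\ref{volt}) for $(s,t)=(0,1)$, and applying $\Gamma_{s,t}$ gives the general case. The last claim follows from $\|U(x)-U(x')\|^2\le|x-x'|^2+L^2\|\phi\|^2\|U(x)-U(x')\|^2$.
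\end{proof}

Whenever an independent r.v.\ is substituted for a parameter such as $x$, we use jointly measurable versions.

\begin{definition}\label{defZ}
Put $G:=\int_\R H(U(x))\,\nu(\dd x)$ and $G(s,t):=\Gamma_{s,t}G$. For $\tau\ge0$ let
\begin{equation}\label{Z}
Z(\tau):=\int_{-\infty}^\tau\la K_\tau(s),W(\dd s)\ra,\qquad K_\tau(s):=\int_{s\vee0}^\tau(t-s)^{d-1}G(s,t)\,\dd t.
\end{equation}
Finally, let
\begin{equation}\label{sigma}
\sigma^2:=\int_0^\infty y^{d-1}(1+y)^{d-1}\,\E\la G(-y,0),G(-y,1)\ra\,\dd y.
\end{equation}
\end{definition}

\begin{proposition}\label{propZ}
The process $Z$ is self-similar with index $d+1/2$, has stationary increments and has a continuous version. Its variance is $\E Z(\tau)^2=\sigma^2\tau^{1+2d}/(d(1+2d))$, and $\sigma^2>0$ if and only if $\|G\|>0$. If $\phi=0$, then $G=\int H\,\dd\nu$ is nonrandom and
\begin{equation}\label{fbm}
\sigma^2=|G|_\HH^2\,\mathrm B(d,1-2d),\qquad Z\overset{\rm law}=\frac{\sigma}{\sqrt{d(1+2d)}}\,B_{d+1/2}.
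\end{equation}
\end{proposition}

\begin{proof}
We have $\|K_\tau(s)\|\le\|G\|\int_{s\vee0}^\tau(t-s)^{d-1}\dd t$, which is square integrable in $s$. So $Z$ is well defined. Self-similarity and stationarity of increments follow from affine invariance. The isometry and affine invariance give
$$\E Z(\tau)^2=\int_0^\tau\!\!\int_0^\tau\!\!\int_{-\infty}^{t\wedge t'}(t-s)^{d-1}(t'-s)^{d-1}\E\la G(s,t),G(s,t')\ra\,\dd s\,\dd t\,\dd t'
=\sigma^2\int_0^\tau\!\!\int_0^\tau|t-t'|^{2d-1}\dd t\,\dd t'.$$
This is the variance formula, and continuity follows from Kolmogorov's criterion. If $\sigma^2=0$, then by (\ref{cont}) $K_\tau(s)=0$ for all $s<0<\tau$, so $G(-1,0)=\lim_{\tau\downarrow0}K_\tau(-1)/\tau=0$. The converse is trivial. If $\phi=0$, then $U(x)=x$, so $K_\tau$ is nonrandom and $Z$ is Gaussian.
\end{proof}

\section{Approximation of the coefficients}

Given an integer $m\ge1$, divide $\R$ into the intervals $I_j:=(jm,(j+1)m]$. For $u\in I_j$ write $\check u:=jm$ and $\hat u:=(j+1)m$. Sums over $I_j$ are over its integer points. By {\it block $j$} we mean the innovations $\zeta_s$, $s\in I_j$, together with the restriction of $W$ to $I_j$.

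Let $\Pi_r$ be the orthogonal projection of $\HH$ onto the functions of the first $r$ coordinates, and put $\pi_sf:=(\Pi_{\hat s-s}f)_s$. Thus $\pi_sf$ depends only on the block containing $s$.

\begin{proposition}\label{coupling}
For each $m$, one can define $\{\zeta_s\}$ and $W$ on one probability space so that the blocks are i.i.d.\ up to translation and, for every $f\in\HH$,
$$\varepsilon_m(f):=m^{-1/2}\Big\|\sum_{s\in I_0}\zeta_s\pi_sf-W(\1_{I_0}f)\Big\|\to0,\qquad m\to\infty.$$
\end{proposition}

\begin{proof}
The map $f\mapsto\Delta_m(f):=m^{-1/2}\sum_{s\in I_0}\zeta_s\pi_sf$ is linear, and $\|\Delta_m(f)\|\le|f|_\HH$. If $f=\Pi_rf$, then $\{\zeta_sf_s\}$ is stationary, uncorrelated and $r$-dependent, and $\pi_sf=f_s$ for all but at most $r$ points of $I_0$. By the central limit theorem for finitely dependent sequences, $\Delta_m(f)$ converges in law to $N(0,|f|_\HH^2)$, and the variances converge. By density, this holds for all $f\in\HH$.

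By linearity and the uniform bound on the variances, the $\ell^2$-valued r.v.'s $Y_m:=(2^{-i}\Delta_m(e_i))_{i\ge0}$ converge, in law and in the second moment of the norm, to $Y:=(2^{-i}m^{-1/2}W(\1_{I_0}e_i))_{i\ge0}$, whose law does not depend on $m$. This is equivalent to convergence in the quadratic Wasserstein distance \cite[Thm.~6.9]{Vil}. So there are couplings with $\|Y_m-Y\|\to0$. Given $(Y_m,Y)$, draw the innovations in $I_0$ from their conditional law given $Y_m$, and the noise on $I_0$ from its conditional law given $Y$. Use independent copies for the other blocks. Then $\varepsilon_m(e_i)\to0$ for each $i$. Since $\varepsilon_m$ is a seminorm bounded by $2|\cdot|_\HH$, the claim follows.
\end{proof}

We use this coupling in the rest of this section and in Sec.~5. It has two orthogonality properties. First, let $\mathcal G_s$ be generated by $\zeta_u$, $u>s$, and by $W$ restricted to $(\hat s,\infty)$. Then $\zeta_s$ is independent of $\mathcal G_s$, so for $\mathcal G_s$-measurable $R_s$
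\begin{equation}\label{iso1}
\Big\|\sum_s\zeta_sR_s\Big\|^2=\sum_s\|R_s\|^2.
\end{equation}
Second, let $F_j$ be $\HH$-valued square integrable functions of the blocks with indices greater than $j$, of which only finitely many are nonzero. Conditioning on these blocks gives
\begin{equation}\label{iso2}
\Big\|\sum_j\Big(\sum_{s\in I_j}\zeta_s\pi_sF_j-\int_{I_j}\la F_j,W(\dd s)\ra\Big)\Big\|^2=m\sum_j\E\,\varepsilon_m(F_j)^2.
\end{equation}
By dominated convergence, $\E\varepsilon_m(F)^2\to0$ whenever $F$ has a fixed law with $\|F\|<\infty$.

For integers $s\le t$ define
$$\tilde\xi_t:=\sum_{\check t<u\le t}\lambda_{t-u}\zeta_uh_{u,t},\qquad
\tilde h_{s,t}(x):=\begin{cases}\pi_sH(U(\hat s,\check t;x)),&\hat s<\check t,\\0,&\text{otherwise},\end{cases}
\qquad\tilde h_{s,t}:=\tilde h_{s,t}(\tilde\xi_t).$$
Here $\pi_s$, $U(\hat s,\check t;\cdot)$ and $\tilde\xi_t$ depend on disjoint sets of blocks. The r.v.\ $\tilde h_{s,t}$ is $\mathcal G_s$-measurable, and its norm is bounded uniformly in $m,s,t$. Also $\|\tilde\xi_t-\xi_t\|\to0$ as $t-\check t\to\infty$. Put
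$$D(s,t):=\min\{\hat s-s,\ t-\check t,\ (t-s)/m\}.$$

\begin{proposition}\label{approx}
As $N\to\infty$,
$$E_N:=\sup\{\|h_{s,t}-\tilde h_{s,t}\|:\ m\ge1,\ s\le t,\ D(s,t)\ge N\}\to0.$$
\end{proposition}

\begin{proof}
The $E_N$ decrease to a finite limit $E_\infty$. We show that $E_\infty\le\rho E_\infty$. Choose a sequence of triples $(m,s,t)$ with $D(s,t)\to\infty$ and $\|h_{s,t}-\tilde h_{s,t}\|\to E_\infty$. All limits below are along this sequence. With $k:=t-s$, we have $m\to\infty$ and $m/k\to0$.

\smallskip\noindent{\it Step 1: substitution of $\tilde h$ in the recursion.}
Put $w_u:=\theta_{u-s}+\phi_{k,t-u}$ and
$$\tilde V(x):=x+\sum_{s<u\le t}w_u\zeta_u\tilde h_{u,t}(x).$$
By (A2) and Proposition \ref{exist}, $V_{s,t}=\tilde\xi_t+\sum_{s<u\le t}w_u\zeta_uh_{u,t}+o(1)$. Hence (\ref{iso1}) gives
$$\|V_{s,t}-\tilde V(\tilde\xi_t)\|^2=\sum_{s<u\le t}w_u^2\|h_{u,t}-\tilde h_{u,t}\|^2+o(1).$$
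Fix $N$, and let $J$ be the set of integers $u\in(s,t]$ with $D(u,t)<N$. Eventually each $u\in J$ satisfies $\hat u-u<N$ or $t-u<Nm$. So $|J|\le N(k/m+2)+Nm=o(k)$, and the distance from $s$ to $J$ tends to infinity. By (\ref{psi}) and $\theta\in\ell^2$, $\sum_{u\in J}w_u^2\to0$. We bound the other terms by means of $E_N$ and (\ref{orth}), and then let $N\to\infty$. This gives
\begin{equation}\label{step1}
\limsup\|V_{s,t}-\tilde V(\tilde\xi_t)\|\le\rho E_\infty/c.
\end{equation}

\smallskip\noindent{\it Step 2: the profile $\phi$.}
Fix $x$ and put $k':=\check t-\hat s\sim k$. We claim that for every $\psi\in L^2(0,1)$
\begin{equation}\label{step2}
\sum_{s<u\le t}\psi_{k,t-u}\zeta_u\tilde h_{u,t}(x)=\frac1{\sqrt{k'}}\int_{\hat s}^{\check t}\psi\Big(\frac{\check t-u}{k'}\Big)\la H(U(u,\check t;x)),W(\dd u)\ra+o(1).
\end{equation}
The sum and the integral are linear in $\psi$ and have norms at most $C\|\psi\|$. So we may take $\psi$ continuous with compact support in $(0,1)$.

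For $u\in I_j$, both weights in (\ref{step2}) are then within $o(k^{-1/2})$ of $\bar\psi_j:=k^{-1/2}\psi((t-jm)/k)$, uniformly in $u$. We may therefore replace both by $\bar\psi_j$. The intervals with $\bar\psi_j\ne0$ lie at distance at least $\delta k$ from $s$ and $t$, for some $\delta>0$. Uniformly for $u$ in these intervals, (\ref{cont}) gives
$$\|U(u,\check t;x)-U(\hat u,\check t;x)\|=\Big\|U(0,1;x)-U\Big(\frac{\hat u-u}{\check t-u},1;x\Big)\Big\|\to0.$$
So we may replace $U(u,\check t;x)$ by $U(\hat u,\check t;x)$ in the integral. By (\ref{iso2}), the remaining difference has second moment $m\sum_j\bar\psi_j^2\,\E\varepsilon_m(H(U(x)))^2$. This tends to zero, since $m\sum_j\bar\psi_j^2$ is bounded. Thus (\ref{step2}) holds.

Put $U^*(x):=U(\hat s,\check t;x)$. Taking $\psi=\phi$ and using (\ref{volt}), we get
\begin{equation}\label{step2b}
\tilde V(x)=U^*(x)+\sum_{j=1}^k\theta_j\zeta_{s+j}\tilde h_{s+j,t}(x)+o(1).
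\end{equation}

\smallskip\noindent{\it Step 3: the profile $\theta$.}
Let $\zeta'_u:=\zeta_u$ for $u\le\hat s$, and let $\zeta'_u$, $u>\hat s$, be new innovations, independent of everything else. Write $f'_u:=f(\zeta'_{u+1},\zeta'_{u+2},\dots)$. The sequence $\{\zeta'_u\}$ is independent of $U^*(x)$. Define
$$V^*(x):=U^*(x)+\sum_{j\ge1}\theta_j\zeta'_{s+j}H(U^*(x))'_{s+j}.$$
By (\ref{cell}), $q(V^*(x))=H(U^*(x))'_s$. For fixed $j\ge0$, the point $s+j$ eventually lies in the same interval as $s$, and then
$$\|\tilde h_{s+j,t}(x)-H(U^*(x))'_{s+j}\|=\|(I-\Pi_{\hat s-s-j})H(U(x))\|\to0.$$
The terms with $j>N$ in (\ref{step2b}) and in $V^*(x)$ have total norm at most $C(\sum_{j>N}\theta_j^2)^{1/2}$. Hence, for each $x$,
\begin{equation}\label{step3}
\|\tilde V(x)-V^*(x)\|\to0,\qquad\|\tilde h_{s,t}(x)-q(V^*(x))\|\to0.
\end{equation}

Let $\delta(x)$ be either of the norms in (\ref{step3}). It is Lipschitz in $x$, uniformly along the sequence, so $\|\delta(\tilde\xi_t)\|\le\|\delta(\xi_0)\|+C\|\tilde\xi_t-\xi_t\|\to0$ by dominated convergence. The r.v.'s in (\ref{step3}) are independent of $\tilde\xi_t$. Therefore, with $V^*:=V^*(\tilde\xi_t)$,
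\begin{equation}\label{step3b}
\tilde V(\tilde\xi_t)=V^*+o(1),\qquad\tilde h_{s,t}=q(V^*)+o(1).
\end{equation}
The process $x\mapsto V^*(x)$ is Lipschitz in $L^2$, and its law does not depend on $(m,s,t)$. The law of $\tilde\xi_t$ tends to $\nu$ in the quadratic Wasserstein distance. So the law of $V^*$ also converges in this distance, and the r.v.'s $(V^*)^2$ are uniformly integrable.

\smallskip\noindent{\it Step 4: contraction.}
Let $R>0$. Considering the events $|V_{s,t}|\le R$ and $|V_{s,t}|>R$ separately, we obtain from (A3)
$$|Q_k(V_{s,t})-q(V^*)|\le c|V_{s,t}-V^*|+\sup_{|y|\le R}|Q_k(y)-q(y)|+C(1+|V^*|)\1(|V_{s,t}|>R).$$
Since $\P(|V_{s,t}|>R)\le C/R^2$, the norm of the last term tends to zero as $R\to\infty$, uniformly along the sequence. Together with (\ref{step3b}) and (\ref{step1}), this gives $E_\infty\le c\limsup\|V_{s,t}-V^*\|\le\rho E_\infty$.
\end{proof}

\section{Long memory}

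We can now prove the main result.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $\{X_t\}$ be the solution of (\ref{npse}). With $Z$ and $\sigma^2$ as in Definition \ref{defZ},
\begin{equation}\label{cov}
\lim_{n\to\infty}\frac{\E X_0X_n}{n\,a_n^2}=\sigma^2
\end{equation}
and
\begin{equation}\label{fclt}
\frac1{n^{3/2}a_n}\sum_{t=1}^{[n\tau]}X_t\ \longrightarrow_{D[0,1]}\ Z(\tau).
\end{equation}
If $\phi=0$, the limits are given by (\ref{fbm}).
\end{theorem}

\begin{proof}
We use the coupling of Sec.~4 with $m=[\sqrt n]$.

\smallskip\noindent{\it Covariance.}
By orthogonality,
$$\frac{\E X_0X_n}{na_n^2}=\int_0^\infty\frac{a_{[ny]}\,a_{[ny]+n}}{a_n^2}\,\E[h_{-[ny],0}\,h_{-[ny],n}]\,\dd y.$$
By Proposition \ref{exist}, Potter's bounds and dominated convergence, it suffices to show that for fixed $y>0$ the expectation in the integrand tends to $\E\la G(-y,0),G(-y,1)\ra$.

For large $n$ there is $r\in\{1,\dots,m\}$ such that $s:=r-[ny]$, $t_1:=r$ and $t_2:=r+n$ are all at distance at least $m/10$ from $m\Z$. Indeed, each of the three requirements excludes at most $m/5+1$ values of $r$. Put $F^{(i)}:=H(U(\hat s,\check t_i;\tilde\xi_{t_i}))$. By stationarity and Proposition \ref{approx}, the expectation in question equals
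$$\E[\tilde h_{s,t_1}\tilde h_{s,t_2}]+o(1)=\E\la\Pi_{\hat s-s}F^{(1)},F^{(2)}\ra+o(1).$$
The r.v.\ $\tilde\xi_{t_2}$ is independent of $(F^{(1)},U(\hat s,\check t_2;\cdot))$. Integrating it out replaces $F^{(2)}$ by $G(\hat s,\check t_2)$, with an error at most $C\|\tilde\xi_{t_2}-\xi_{t_2}\|=o(1)$.

Next let $G'$ be the conditional expectation of $G(\hat s,\check t_2)$ given $W$ outside $(\check t_1,\hat t_1]$. When $(\hat s,\check t_2)$ is mapped onto $(0,1)$, the omitted interval shrinks to the point $y/(1+y)$. Hence $G'=G(\hat s,\check t_2)+o(1)$ by martingale convergence. Now $\tilde\xi_{t_1}$ is independent of $(G',U(\hat s,\check t_1;\cdot))$ and can be integrated out as well. We arrive at
$$\E\la\Pi_{\hat s-s}G(\hat s,\check t_1),G(\hat s,\check t_2)\ra+o(1).$$
Since $\|(I-\Pi_{\hat s-s})G\|\to0$, affine invariance and (\ref{cont}) give the required limit. This proves (\ref{cov}).

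\smallskip\noindent{\it Finite-dimensional distributions.}
Put $S_j:=\sum_{t=1}^jX_t$ and $A_n:=n^{3/2}a_n$. By self-similarity of $Z$, it is enough to prove that for each $\tau\in(0,1]$
\begin{equation}\label{L2}
\|A_n^{-1}S_{[n\tau]}-n^{-d-1/2}Z(n\tau)\|\to0.
\end{equation}
Let $0<\delta<1$, and let $\chi:\R\to[0,1]$ be continuous, equal to $1$ on $[\delta,1/\delta]$, with compact support in $(0,\infty)$. Insert the factor $\chi((t-s)/n)$ in $S_{[n\tau]}=\sum_{t=1}^{[n\tau]}\sum_{s\le t}a_{t-s}h_{s,t}\zeta_s$. By Karamata's theorem, the error has second moment at most
$$Cn\Big(\sum_{k\le\delta n}a_k\Big)^2+Cn^2\sum_{k\ge n/\delta}a_k^2\le C(\delta^{2d}+\delta^{1-2d})A_n^2$$
for large $n$. The same estimate, with $n^{1+2d}$ in place of $A_n^2$, holds for $Z(n\tau)$. Put $\psi(y):=y^{d-1}\chi(y)$ for $y>0$ and $\psi(y):=0$ otherwise. Since $\delta$ is arbitrary and $a_{[ny]}/a_n\to y^{d-1}$ locally uniformly in $y>0$, it remains to show that $\Sigma_n-\Sigma'_n=o(1)$, where
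$$\Sigma_n:=n^{-3/2}\sum_s\zeta_s\sum_{t=1}^{[n\tau]}\psi\Big(\frac{t-s}n\Big)h_{s,t},\qquad
\Sigma'_n:=n^{-3/2}\int\Big\la\int_0^{n\tau}\psi\Big(\frac{t-s}n\Big)G(s,t)\dd t,\,W(\dd s)\Big\ra.$$

For $\mathcal G_s$-measurable $R_{s,t}$, (\ref{iso1}) and the Cauchy--Schwarz inequality give
$$\Big\|n^{-3/2}\sum_s\zeta_s\sum_{t=1}^nR_{s,t}\Big\|^2\le n^{-2}\sum_{s,t}\|R_{s,t}\|^2.$$
Only $O(n^2)$ pairs $(s,t)$ contribute to $\Sigma_n$, and for fixed $N$ only $o(n^2)$ of them have $D(s,t)<N$. By Proposition \ref{approx}, we may therefore replace $h_{s,t}$ by $\tilde h_{s,t}$. By the same inequality, for $s\in I_j$, $t\in I_l$ we may replace the weight by $\bar\psi_{j,l}:=\psi((l-j)m/n)$, and we may keep only the complete intervals $0\le l<[n\tau/m]$. Thus
$$\Sigma_n=n^{-1/2}\sum_j\sum_{s\in I_j}\zeta_s\pi_s\Big(\frac mn\sum_l\bar\psi_{j,l}\,G_{j,l}\Big)+o(1),\qquad
G_{j,l}:=\frac1m\sum_{t\in I_l}H\big(U((j+1)m,lm;\tilde\xi_t)\big).$$

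Regard $\Phi(x):=H(U(x))$ as a nonrandom Lipschitz map from $\R$ to the Hilbert space $\mathbb K$ of $\HH$-valued square integrable functionals of $W$. Block $l$ is independent of $W$ on $((j+1)m,lm)$. Hence
$$\|G_{j,l}-G((j+1)m,lm)\|^2=\E\Big|\frac1m\sum_{t=1}^m\Phi(\tilde\xi_t)-\int\Phi\,\dd\nu\Big|_{\mathbb K}^2.$$
The right side does not depend on $j,l$. It tends to zero by the mean ergodic theorem for $\{\Phi(\xi_t)\}$, because $m^{-1}\sum_{t=1}^m\|\tilde\xi_t-\xi_t\|\to0$. Put
$$F_j:=\frac mn\sum_l\bar\psi_{j,l}\,G((j+1)m,lm).$$
Only $O(n/m)$ indices $j$ are involved, so by (\ref{iso1})
$$\Sigma_n=n^{-1/2}\sum_j\sum_{s\in I_j}\zeta_s\pi_sF_j+o(1).$$

By (\ref{cont}) and affine invariance, $\|G(s,t)-G((j+1)m,lm)\|\to0$ uniformly over the real $s\in I_j$, $t\in I_l$ that contribute to $\Sigma'_n$. Consequently,
$$\Sigma'_n=n^{-1/2}\sum_j\int_{I_j}\la F_j,W(\dd s)\ra+o(1).$$
As $\varepsilon_m$ is a seminorm, $\|\varepsilon_m(F_j)\|\le C\|\varepsilon_m(G)\|$. Now (\ref{iso2}) gives $\|\Sigma_n-\Sigma'_n\|\le C\|\varepsilon_m(G)\|+o(1)\to0$. This proves (\ref{L2}).

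\smallskip\noindent{\it Tightness.}
By (\ref{cov}), Karamata's theorem and Potter's bounds,
$$\E S_j^2\le Cj^3a_j^2\le CA_n^2(j/n)^{1+d},\qquad1\le j\le n.$$
Since $1+d>1$ and $\{X_t\}$ is stationary, the moment criterion \cite[Thm.~13.5]{Bil} yields (\ref{fclt}).
\end{proof}

\section{Non-Gaussian limits}

A stochastic integral with a random integrand can still be Gaussian, so (\ref{Z}) alone does not decide whether $Z$ is a fractional Brownian motion. We decide this through moments. For $\omega>0$ put
$$\widehat\phi(\omega):=\int_0^1\phi(y)\,y^{\omega-1/2}\,\dd y.$$

\begin{theorem}\label{nonG}
Assume (A1)--(A3). Suppose that for some $q_0>0$ and $q_1\ne0$
\begin{equation}\label{minor}
q(x)\ge q_0+q_1x,\qquad x\in\R,
\end{equation}
or that the same holds for $-q$. Then $\sigma^2>0$. Moreover, $\E|Z(1)|^p=\infty$ whenever $p\ge2$ and
\begin{equation}\label{pcond}
(p-1)(2\omega+2d-1)\,q_1^2\,\widehat\phi(\omega)^2>1\qquad\text{for some }\omega>1/2-d.
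\end{equation}
Consequently, the following are equivalent: (i) $\phi=0$; (ii) $Z$ is a multiple of a fractional Brownian motion; (iii) $Z(1)$ has finite moments of all orders.
\end{theorem}

In the setting of Remark \ref{orig}, the hypothesis holds if $Q$ is differentiable at $0$ and $\alpha Q'(0)\ne0$. It also holds for $Q(x)=|x|$ and $Q(x)=x^+$ if $\alpha>0$.

The proof uses Cameron--Martin shifts of the noise, known in white noise analysis as the $S$-transform; see \cite{Jan} for the underlying facts. We choose a shift of logarithmic energy. A finite $p$th moment of $Z$ restricts the growth of the shifted mean of $G(-y,0)$, while equation (\ref{volt}) forces faster growth.

\begin{proof}
Assume (\ref{minor}); for $-q$, replace $e_0$ by $-e_0$ below. Taking expectations in (\ref{cell}) gives
\begin{equation}\label{Hminor}
\la H(x),e_0\ra\ge q_0+q_1x.
\end{equation}
Since $\E U(x)=x$ and $\nu$ is centered, $\E\la G,e_0\ra\ge q_0$. Hence $\sigma^2>0$ by Proposition \ref{propZ}. That proposition also gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. If $\phi\ne0$, then $\widehat\phi(j+1/2)\ne0$ for some integer $j\ge0$, because polynomials are dense in $L^2(0,1)$. Then (\ref{pcond}) holds for large $p$. So only the assertion about moments needs proof.

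Suppose that (\ref{pcond}) holds and $\E|Z(1)|^p<\infty$. Put $z:=1/(q_1\widehat\phi(\omega))$, so that
\begin{equation}\label{zcond}
\frac{z^2}{2(p-1)}<\omega+d-\frac12.
\end{equation}
Fix $\delta\in(0,1)$ with $\delta\,2^{z^2/2}\|G\|<q_0/\omega$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[1+\delta,\infty)$. Define a smooth function $\eta$ by $\eta(-y):=z\chi(y)y^{-1/2}$ for $y>0$ and $\eta:=0$ on $[0,\infty)$.

For $\psi\in L^2(\R)$ let $\mathcal E(\psi):=\exp\{W(\psi e_0)-\|\psi\|^2/2\}$. Put
$$\mathcal E_s:=\mathcal E(\eta\1_{(s,\infty)}),\qquad\mu(s,t):=\E[\mathcal E_s\la G(s,t),e_0\ra],\qquad f(y):=\mu(-y,0).$$
For $y\ge1$ we have $\|\eta\1_{(-y,\infty)}\|^2\le z^2\log y$. Therefore
\begin{equation}\label{Ebound}
\|\mathcal E_{-y}\|_{L^{p/(p-1)}}\le y^{z^2/(2(p-1))},\qquad|f(y)|\le\|G\|\,y^{z^2/2}.
\end{equation}
In Steps 1--3 we show that
\begin{equation}\label{mellin}
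\int_1^\infty|f(y)|\,y^{-\omega-1}\dd y<\infty,
\end{equation}
and in Step 4 that this is impossible.

\smallskip\noindent{\it Step 1: a bound on averages.}
For $T\ge1$ define $M_T:[0,1]\to L^2(-2T,-T)$ by
$$M_T(\tau)(s):=\int_0^\tau(t-s)^{d-1}\mu(s,t)\,\dd t=\E[\mathcal E_{-2T}\la K_\tau(s),e_0\ra].$$
The equality holds because $\mathcal E_s$ is a martingale in reversed time. The Burkholder--Davis--Gundy and Doob inequalities, and self-similarity, give
$$\Big\|\Big(\int|K_\tau(s)|_\HH^2\dd s\Big)^{1/2}\Big\|_{L^p}\le C\|Z(\tau)\|_{L^p}\le C\|Z(1)\|_{L^p}.$$
By the Minkowski and H\"older inequalities and (\ref{Ebound}),
\begin{equation}\label{M0}
\sup_{0\le\tau\le1}\|M_T(\tau)\|\le CT^{z^2/(2(p-1))}.
\end{equation}

\smallskip\noindent{\it Step 2: a bound on derivatives.}
We claim that $M_T$ is smooth and that for every $k\ge1$
\begin{equation}\label{Mk}
\sup_{0\le\tau\le1}\|M_T^{(k)}(\tau)\|\le C_kT^{z^2}.
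\end{equation}
The point is that the exponent does not depend on $k$.

For $\psi\in L^2(0,1)$ put $\Lambda(\psi):=\E[\mathcal E(\psi)\la G,e_0\ra]$. The chaos expansion gives $\Lambda(\psi)=\sum_{j\ge0}(f_j,\psi^{\otimes j})$, with kernels $f_j\in L^2((0,1)^j)$ satisfying $\sum_jj!\|f_j\|^2\le\|G\|^2$. Thus $\Lambda$ extends to an entire function of complex $\psi$, and $|\Lambda(\psi)|\le\|G\|e^{\|\psi\|^2/2}$. By Cauchy's estimates on a ball of radius one, its $j$th Fr\'echet derivative at $\psi$ has norm at most $C_je^{\|\psi\|^2}$.

Since $G(s,t)$ depends only on the noise in $(s,t)$, rescaling gives
$$\mu(s,t)=\Lambda(\eta_{s,t}),\qquad\eta_{s,t}(v):=(t-s)^{1/2}\eta(s+(t-s)v),\quad0<v<1.$$
Let $s\in[-2T,-T]$ and $t\in[0,1]$. Then $\|\eta_{s,t}\|^2\le z^2\log(2T)$. For $j\ge1$, the derivative $\partial_t^j\eta_{s,t}$ is a linear combination of the functions
$$(t-s)^{1/2-(j-i)}\,v^i\,\eta^{(i)}(s+(t-s)v),\qquad0\le i\le j,$$
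whose squared norms are at most $T^{-2(j-i)}\int_{-2T}^0(\eta^{(i)})^2$. This is bounded in $T$: for $i\ge1$ because $\eta^{(i)}\in L^2(\R)$, and for $i=0$ because $T^{-2}\log(2T)$ is bounded. The chain rule now gives $|\partial_t^j\mu(s,t)|\le C_jT^{z^2}$ for all $j\ge0$. The function $(t-s)^{d-1}$ and its $t$-derivatives are $O(T^{d-1})$, and $T^{d-1}T^{1/2}\le1$. This proves (\ref{Mk}).

\smallskip\noindent{\it Step 3: interpolation.}
Let $k\ge2$ and $0<b\le1$. Taylor's formula at the points $jb/k$, $0\le j<k$, gives the Landau--Kolmogorov inequality
$$\|M_T'(0)\|\le C_k\big(b^{-1}\sup\|M_T\|+b^{k-1}\sup\|M_T^{(k)}\|\big).$$
Given $\epsilon>0$, take $b=T^{-\epsilon}$ and $k$ with $(k-1)\epsilon\ge z^2$. Then (\ref{M0}) and (\ref{Mk}) give $\|M_T'(0)\|\le CT^{\epsilon+z^2/(2(p-1))}$. Since $M_T'(0)(-y)=y^{d-1}f(y)$, the Cauchy--Schwarz inequality yields
$$\int_T^{2T}|f(y)|y^{-\omega-1}\dd y\le T^{1/2-d-\omega}\|M_T'(0)\|\le CT^{1/2-d-\omega+\epsilon+z^2/(2(p-1))}.$$
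By (\ref{zcond}) the exponent is negative for small $\epsilon$. Summing over $T=1,2,4,\dots$ proves (\ref{mellin}).

\smallskip\noindent{\it Step 4: the contradiction.}
We have $\mathcal E_s=1+\int_s^\infty\eta(u)\mathcal E_u\la e_0,W(\dd u)\ra$. Hence (\ref{volt}) and the It\^o isometry give
$$\E[\mathcal E_{-y}U(-y,0;x)]=x+y^{-1/2}\int_0^y\phi(v/y)\,\eta(-v)\,\E[\mathcal E_{-v}\la H(U(-v,0;x)),e_0\ra]\,\dd v.$$
Integrate with respect to $\nu$ and use (\ref{Hminor}). For $y\ge1$ we obtain
$$f(y)\ge q_0+q_1z\,y^{-1/2}\int_1^y\phi(v/y)\,v^{-1/2}\chi(v)f(v)\,\dd v.$$
Multiply by $y^{-\omega-1}$ and integrate over $(1,\infty)$. Note that
$$\int_v^\infty y^{-\omega-3/2}\phi(v/y)\,\dd y=v^{-\omega-1/2}\,\widehat\phi(\omega).$$
The same identity for $|\phi|$, together with (\ref{mellin}), justifies the use of Fubini's theorem. Since $q_1z\widehat\phi(\omega)=1$, the result is
$$\int_1^\infty f(y)y^{-\omega-1}\dd y\ge\frac{q_0}\omega+\int_1^\infty\chi(v)f(v)v^{-\omega-1}\dd v.$$
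Both integrals are finite. By (\ref{Ebound}), it follows that $q_0/\omega\le\int_1^{1+\delta}|f(y)|\dd y\le\delta\,2^{z^2/2}\|G\|$. This contradicts the choice of $\delta$.
\end{proof}

\section{Examples}

We return to equation (\ref{pse}). In this section $a_k$ satisfies (A1).

\medskip\noindent{\it 1. Negligible feedback.}
The following corollary contains \cite[Thm.~8.1]{GS}. Indeed, for $a_k\sim k^{d-1}$ condition (\ref{old}) implies (\ref{new}), because $\sum a_i^2<\infty$.

\begin{corollary}\label{weak}
Let $Q$ be Lipschitz, $Q(\alpha_k)/a_k\to\kappa$, and
\begin{equation}\label{new}
\delta_k^2:=a_k^{-2}\sum_{0\le i<k}\beta_{i,k-i}^2\,a_i^2\to0.
\end{equation}
Then (\ref{pse}) has a unique solution, and (\ref{cov}), (\ref{fclt}) and (\ref{fbm}) hold with $|G|_\HH=|\kappa|$.
\end{corollary}

\begin{proof}
Choose $\epsilon_k>0$ with $\epsilon_k\to0$ and $\delta_k/\epsilon_k\to0$. Write (\ref{pse}) in the form (\ref{npse}) with
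$$Q_k(x)=Q(\alpha_k+\epsilon_ka_kx)/a_k,\qquad\gamma_{k,i}=\beta_{i,k-i}a_i/(\epsilon_ka_k).$$
Then (A2) and (A3) hold with $\lambda=0$, $\theta=0$, $\phi=0$ and $q\equiv\kappa$. So $G=\kappa e_0$.
\end{proof}

\medskip\noindent{\it 2. Convolution coefficients.}
Let $\beta_{i,j}=\beta_j$. The solvability condition on $\beta$ in \cite[Prop.~4.4(ii)]{GS} is $c_Q\|\beta\|<1$, and no further smallness is needed here. Under (\ref{Qcond}) and this condition, let $H_\pm\in\HH$ be the unique solutions of
$$(H_\pm)_s=Q_*\Big(\pm1+\sum_{j\ge1}\beta_j\zeta_{s+j}(H_\pm)_{s+j}\Big).$$

\begin{corollary}\label{conv}
Assume (\ref{Qcond}), $\beta_{i,j}=\beta_j$ and $c_Q\|\beta\|<1$. Let $\alpha_k/a_k\to\alpha$ and $\beta_k/a_k\to b$, where $\alpha,b\in\R$. Then (\ref{cov}), (\ref{fclt}) and (\ref{fbm}) hold with
\begin{equation}\label{Gconv}
G=\E[(\alpha+bX_0)^+]\,H_++\E[(\alpha+bX_0)^-]\,H_-.
\end{equation}
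(i) If $Q$ is differentiable at $0$, then $|G|_\HH^2=\alpha^2Q'(0)^2/(1-Q'(0)^2\|\beta\|^2)$.

\noindent(ii) If $\alpha=0$, $b\ne0$ and $\E X_0^2>0$, then $\sigma^2>0$ if and only if $Q$ is not differentiable at $0$.
\end{corollary}

\begin{proof}
Use Remark \ref{orig}, so that $\gamma_{k,i}=\beta_{k-i}a_i/a_k$. On $i\le k/2$, the ratios $\beta_{k-i}/a_k$ are bounded and tend to $b$ for fixed $i$. On $j=k-i<k/2$, the ratios $a_{k-j}/a_k$ are bounded and tend to $1$ for fixed $j$. By dominated convergence, (A2) holds with $\lambda_i=ba_i$, $\theta=\beta$ and $\phi=0$. Hence $\xi_t=bX_t$. Positive homogeneity of $Q_*$ gives $H(x)=(\alpha+x)^+H_++(\alpha+x)^-H_-$, and (\ref{Gconv}) follows.

If $Q$ is differentiable at $0$, then $H_-=-H_+$, $G=\alpha H_+$ and $|H_+|_\HH^2=Q'(0)^2(1+\|\beta\|^2|H_+|_\HH^2)$. This proves (i) and one direction of (ii).

Under the assumptions of (ii), $G=\frac12|b|\,\E|X_0|\,(H_++H_-)$. Suppose that $H_-=-H_+$, and put $Y:=1+\sum_j\beta_j\zeta_j(H_+)_j$. Then $0=Q_*(Y)+Q_*(-Y)=(q_++q_-)|Y|$. Since $\E Y=1$, we get $q_++q_-=0$, which means that $Q$ is differentiable at $0$.
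\end{proof}

For the LARCH model, (i) agrees with the known constant \cite{GRS}. The corollary also covers all the equations with ARFIMA coefficients simulated in \cite[Sec.~6]{GS}, whose kernels are $x$, $x^+$ and a triangle function. For these (\ref{minor}) holds, so $\sigma^2>0$. Part (ii) shows that a corner of $Q$ at the origin lets the feedback create long memory even when the $\alpha_k$ decay geometrically.

\medskip\noindent{\it 3. Feedback through a single projection.}
Let $\beta_{i,j}=\beta_{i+j}$, so that the argument of $Q$ in (\ref{pse}) is $\alpha_{t-s}+\beta_{t-s}\E_{[s+1,t]}X_t$. Assume (\ref{Qcond}), $\alpha_k/a_k\to\alpha$ and $\beta_k/a_k\to b$, with any real $\alpha,b$. Then $\gamma_{k,i}=a_i\beta_k/a_k$, so $\lambda_i=ba_i$, $\theta=0$ and $\phi=0$. Theorem \ref{main} holds with $|G|_\HH=|\E Q_*(\alpha+bX_0)|$. Condition (\ref{old}) allows only $b=0$.

Similarly, consider $X_t=\sum_{s\le t}\zeta_s\alpha_{t-s}Q(\E_{[s+1,t]}X_t)$ with $\alpha_k\sim a_k$ and $Q$ Lipschitz. This is (\ref{npse}) with $Q_k=(\alpha_k/a_k)Q$ and $\gamma_{k,i}=a_i$, and we get $|G|_\HH=|\E Q(X_0)|$. Thus Theorem \ref{main} also contains \cite[Thm.~8.2]{GS} in the case of Lipschitz kernels.

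\medskip\noindent{\it 4. Homogeneous coefficients.}
In the following family, the Gaussian limit is lost when the array becomes homogeneous of degree $-1/2$. Let
\begin{equation}\label{hom}
\alpha_k=a_k=(k\vee1)^{d-1},\qquad\beta_{i,j}=\frac{b\,i}{(i+j)^{1+\varkappa}},\qquad0<b^2<1+2d.
\end{equation}
Here (\ref{old}) requires $\varkappa>1-d$.

\begin{corollary}\label{scale}
Assume (\ref{hom}), and let $Q$ satisfy (\ref{Qcond}) with $c_Q=q_+=1$; for instance, $Q(x)=x$, $|x|$ or $x^+$.

\noindent(i) If $\varkappa>1/2$, then (\ref{lin}) holds with $\sigma^2=\mathrm B(d,1-2d)$.

\noindent(ii) If $\varkappa=1/2$, then (\ref{cov}) and (\ref{fclt}) hold with $\sigma^2>0$, and $\E|Z(1)|^p=\infty$ for all $p>1+2/b^2$.
\end{corollary}

\begin{proof}
Use Remark \ref{orig}. We have $\gamma_{k,i}=bk^{-\varkappa}(i/k)^d$ and $q(x)=Q_*(1+x)\ge1+x$. In case (i) all three profiles vanish, so $G=q(0)e_0=e_0$. In case (ii), (A2) holds with $\lambda=0$, $\theta=0$ and $\phi(y)=by^d$, and $\rho^2=b^2/(1+2d)<1$. Taking $\omega=3/2-d$ gives $\widehat\phi(\omega)=b/2$, and (\ref{pcond}) becomes $(p-1)b^2/2>1$.
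\end{proof}

\begin{remark}
In case (ii), $\delta_k^2\to b^2/(1+2d)$, which can be made arbitrarily small. So for no $\epsilon>0$ can (\ref{new}) be relaxed to $\limsup\delta_k\le\epsilon$ while keeping a Gaussian limit. By contrast, Corollary \ref{conv} has $\liminf\delta_k\ge\|\beta\|$ and a Gaussian limit. In the setting of Theorem \ref{nonG}, normality depends on where the feedback sits within a row, and not on its size.
\end{remark}

\end{document}
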